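# The Sequential Fat-Shattering Dimension and the Deterministic Oracle Complexity of Convex Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls a deterministic method needs in order to minimize a 1-Lipschitz convex function over a bounded subset $K$ of a normed space. Suppose that $K$ has diameter $D$ and sequential fat-shattering dimension at least $N$ at scale $\varepsilon$, and put $M=ND/\varepsilon$. We prove that, for every $\gamma\in(0,1)$, accuracy $\varepsilon/(C\log M)^C$ requires at least $N/(CM^\gamma)$ calls, where $C$ depends only on $\gamma$. It follows that four problems have the same deterministic complexity exponent on every noncompact, closed, bounded and convex subset of a reflexive Banach space. They are convex feasibility, Lipschitz convex minimization, monotone equilibrium problems with Lipschitz bifunctions, and variational inequalities with bounded monotone operators. If the space is superreflexive and this exponent is at least 2, then the hybrid Bregman projection method attains it, with a Legendre function depending on the accuracy.

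*2020 Mathematics Subject Classification.* 47H05, 47J25, 49J40, 68Q17, 90C25.

*Key words and phrases.* Bregman projection, convex feasibility problem, equilibrium problem, oracle complexity, sequential fat-shattering dimension, variational inequality.

## 1. Introduction

Let $X$ be a real normed space, let $B_*$ be the closed unit ball of its dual, and let $K\subset X$ be a bounded set of diameter $D>0$. By a *cut* we mean an affine function on $X$ whose linear part belongs to $B_*$.

Reich and Sabach [11] solve convex feasibility, equilibrium and variational inequality problems by a single device. Each problem becomes a fixed point problem for Bregman strongly nonexpansive operators, and each evaluation of such an operator is used only to produce a half-space containing the solutions. This discards information. The half-spaces coming from a monotone operator, and even more so from a convex function, are strongly constrained by one another. Can a method which exploits these constraints be substantially faster?

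An answer requires a lower bound for convex minimization that is valid in every geometry. Such bounds are classical for $\ell_p$ balls [8, 4]. For general sets, the bound available so far is the ordinary fat-shattering dimension [12], and Sridharan [14, Section 10.1.2] asked whether that dimension determines the complexity. Bregman methods are known to be nearly optimal for *online* problems [13], but there the answers need not come from a single function.

The closest work is that of Bullins, Guzmán, Martínez-Rubio and Molina [3]. They bound the complexity from above in terms of the larger *sequential* fat-shattering dimension. They obtain matching lower bounds for the $\ell_p/\ell_q$ pairs and for some other examples. Their lower bound in terms of the sequential dimension concerns an auxiliary online game.

Our main result (Theorem 1) shows that the sequential dimension bounds the deterministic complexity of convex minimization itself from below. It holds for every bounded set, in every norm and at every scale. The losses are a polylogarithmic factor in the accuracy and an arbitrarily small power of $M$ in the number of calls. On noncompact, closed, bounded and convex sets in reflexive spaces, the reduction to half-spaces therefore costs nothing in the complexity exponent (Corollary 2). The ordinary dimension can be much too small (Remark 1).

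The proof has two parts. We first construct random cuts which are nearly zero close to all previous barycenters of the set of candidate solutions. We then extract from them answers consistent with a single convex function. A potential built from positive stable random variables prevents the values of this function from being driven down.

Section 2 contains preliminary material, and Section 3 the lower bound. Sections 4 and 5 give upper bounds for feasibility problems and for the hybrid method. These are variants of results in [3] and [13], respectively, and we prove them in the form we need. Section 6 treats equilibrium problems and variational inequalities.

## 2. Preliminaries

**2.1. Some facts about methods and oracles.** A *method* is a deterministic rule which selects each query, and finally an output $\hat x$, as a function of the previous answers.

In the minimization problem the unknown is a 1-Lipschitz convex function $\Phi:X\to\mathbb R$. The answer at $x$ is the germ of $\Phi$ at $x$, which determines $\Phi(x)$ and $\partial\Phi(x)$. Queries and output may lie anywhere in $X$. We write $\operatorname{Min}(K,\varepsilon)$ for the least number of queries with which some method guarantees $\Phi(\hat x)\le\inf_K\Phi+\varepsilon$.

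**2.2. Some facts about the sequential dimension.** For $V\subset X$ and $\varepsilon>0$ we define $s(V,\varepsilon)$ recursively. Put $s(\varnothing,\varepsilon)=-1$, and let $s(V,\varepsilon)\ge0$ if $V\neq\varnothing$. Let $s(V,\varepsilon)\ge n+1$ if there is a cut $\ell$ such that
$$s(V\cap\{\ell\ge\varepsilon\},\varepsilon)\ge n\quad\text{and}\quad s(V\cap\{\ell\le-\varepsilon\},\varepsilon)\ge n .$$
Up to a factor 2 in the scale, this is the sequential fat-shattering dimension of [10], the real-valued form of Littlestone's dimension [5].

The inequality $s(V,\varepsilon)\ge n$ is witnessed by a binary tree of depth $n$. It has a cut at each inner node and $2^n$ distinct points of $V$ at its leaves. The ordinary dimension is obtained by requiring all the cuts on each level to coincide.

**Proposition 1** (*cf.* the entropy integral and covering number bounds in [10]). *Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, and let $\xi_t\in B_*$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. Then, for $0<\tau\le D$,*
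$$\mathbb E\sup_{u\in K}\sum_{t=1}^n\sigma_t\langle\xi_t,u\rangle\le Cn\tau+C\sqrt n\int_\tau^D\sqrt{s(K,\delta)\log(2enD/\delta)}\,d\delta ,$$
*where $C$ is an absolute constant.*

**2.3. Some facts about finite sets.** Let $V\subset X$ be finite and nonempty, and let $0<p\le1/2$ and $\rho>0$. We say that $\xi\in X^*$ *$(p,\rho)$-splits* $V$ if there are $b\in\mathbb R$ and $V^+,V^-\subset V$ such that
$$|V^+|=|V^-|\ge p|V|,\qquad \xi-b\ge\rho\ \text{ on }V^+,\qquad \xi-b\le-\rho\ \text{ on }V^- .$$

**Lemma 1.** *(i) If $\xi$ does not $(p,\rho)$-split $V$, then some interval of length less than $2\rho$ contains $\langle\xi,u\rangle$ for all but fewer than $2p|V|$ points $u\in V$.*

*(ii) Let $V$ consist of at least two leaves of a witnessing tree of depth $n$ at scale $\delta$. Then the linear part of the cut at some node $(1/(2n),\delta)$-splits $V$.*

**Proof.** *(i)* Take the interval between the $\lceil p|V|\rceil$-th smallest and the $\lceil p|V|\rceil$-th largest value of $\xi$ on $V$.

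*(ii)* Descend from the root, always entering a child with at least as many points of $V$ as its sibling. The $n$ siblings contain $|V|-1\ge|V|/2$ points in all, so one of them contains at least $|V|/(2n)$. $\square$

**2.4. A property of stable random variables.**

**Lemma 2.** *Let $T\ge1$ be an integer and let $k=\lceil\log_2(16T)\rceil$. There is a random vector $Y\in\mathbb R^{2T}$ with the following properties:*

*(i) all its coordinates are at most $1/2$;*

*(ii) $\Pr(P\cdot Y\ge\|P\|_1/4)\ge1/2$ for each $P\in\mathbb R_+^{2T}$;*

*(iii) if $a>0$ and $\Delta_1,\dots,\Delta_k\in\mathbb R^{2T}$ satisfy $\|\sum_jc_j\Delta_j\|_1\ge a\|c\|_\infty$ for all $c\in\mathbb R^k$, then*
$$\Pr\Big(\max_j|\Delta_j\cdot Y|\le a/(2^{10}k^2)\Big)\le4^{-k}.$$

**Proof.** Put $p=1-1/k\ge3/4$. Let $W_1,\dots,W_{2T}$ be independent positive stable variables with $\mathbb Ee^{-\lambda W_l}=e^{-\lambda^p}$. Set $Y_l=1/2-W_l/64$. This gives (i).

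The variable $P\cdot W$ has the law of $\|P\|_pW_1$, and $\|P\|_p\le(2T)^{1/(k-1)}\|P\|_1\le2\|P\|_1$. Moreover,
$$\Pr(W_1>8)\le\frac{1-\mathbb Ee^{-W_1/8}}{1-e^{-1}}<\frac12 .$$
This gives (ii).

Finally, $|\mathbb Ee^{i\lambda W_l}|=\exp(-\cos(\pi p/2)|\lambda|^p)\le\exp(-|\lambda|^p/k)$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the characteristic function of $(\Delta_j\cdot Y)_{j\le k}$ has modulus at most $\exp(-(a\|c\|_\infty/64)^p/k)$ at $c$. The integral of this bound is
$$(128k^{1/p}/a)^k\,\Gamma(1+k/p)\le(512k^2/a)^k ,$$
because $k^{1/p}\le2k$ and $\Gamma(1+k/p)\le(k+2)!\le(2k)^k$. By Fourier inversion the vector has a density bounded by $(256k^2/(\pi a))^k$, and (iii) follows. $\square$

**2.5. Some facts about the Bregman distance.** Let $X$ be reflexive. Call $f:X\to\mathbb R$ *admissible* if it satisfies the hypotheses of [11]: it is Legendre, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. Put
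$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The Bregman projection $\bar x=\operatorname{proj}^f_V(x)$ minimizes $D_f(\cdot,x)$ over a nonempty, closed and convex set $V$. By [11, Proposition 4], for all $y\in V$,
$$\langle\nabla f(x)-\nabla f(\bar x),y-\bar x\rangle\le0,\qquad D_f(y,\bar x)+D_f(\bar x,x)\le D_f(y,x), \tag{2.1}$$
and either inequality characterizes $\bar x$ in $V$.

## 3. A Lower Complexity Bound

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $K$ be a subset of diameter $D<\infty$ of a real normed space. Let $N$ be an integer with $1\le N\le s(K,\varepsilon)$, and put $M=ND/\varepsilon$. Then*
$$\operatorname{Min}\Big(K,\frac{\varepsilon}{(C\log M)^C}\Big)\ge\frac{N}{CM^\gamma}.$$

**Proof.** Note that $D\ge2\varepsilon$. By considering $\Phi=\pm\ell$, where $\ell$ witnesses $s(K,\varepsilon)\ge1$, we see that any accuracy below $\varepsilon$ requires a query. We may therefore assume that $N\ge M^\gamma$ and that $M$ is large in terms of $\gamma$.

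We call a quantity *moderate* if it lies between $(\log M)^{-C'}$ and $(\log M)^{C'}$, and *negligible* if it is at most $\exp(-M^{c'})$. Here $c',C'>0$ depend only on $\gamma$. Put
$$\Lambda=M^{\gamma/8},\quad w=M^{\gamma^2/64},\quad q=e^{-w},\quad R=\lceil128/\gamma^2\rceil,\quad Q=(1+\log_2M)^R .$$

**Claim 1.** *There are $\delta\ge\varepsilon$ and a witnessing tree at scale $\delta$, with depth $n\le N$ and set of leaves $A\subset K$, such that, with $\eta=\Lambda\delta$,*
$$n\ge24^{-8/\gamma}NM^{-\gamma/8},\qquad s(A,\eta)\le n/(24w).$$

Let $A_0\subset K$ be the set of leaves of a tree of depth $N$ at scale $\varepsilon$, and put $N_j=s(A_0,\Lambda^j\varepsilon)$. Then $N_0=N$, and $N_j=0$ for $j>8/\gamma$. Take the first $j$ with $N_{j+1}\le N_j/(24w)$. Then $N_j\ge N(24w)^{-8/\gamma}$. Put $\delta=\Lambda^j\varepsilon$, and choose a tree of depth $n=N_j$ at this scale in $A_0$. This proves the claim.

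From now on $u$ is uniformly distributed on $A$. Call a nonempty set $V\subset A$ *calm* if no $\xi\in B_*$ $(q,\eta)$-splits it. This notion is modelled on the good sets of Malliaris and Shelah [6].

Let $V$ be calm, with barycenter $z$. The distance from $\langle\xi,z\rangle$ to the interval of Lemma 1(i) is at most $2qD\le\eta$. Hence
$$\mathbb P\big(|\langle\xi,u-z\rangle|>3\eta\mid V\big)\le2q\qquad(\xi\in B_*). \tag{3.1}$$
Since $2\sqrt q\,D\le\eta$, it follows that
$$\Big\|\frac{\mathbb E(\omega u\mid V)}{\mathbb E(\omega\mid V)}-z\Big\|\le4\eta \tag{3.2}$$
for every nonzero weight $\omega$ on $V$ with $0\le\omega\le q^{-1/2}\,\mathbb E(\omega\mid V)$.

To *calm* a partition of $A$, we repeatedly replace an atom $V$ which is not calm by $V^+$, $V^-$ and the rest of $V$. This terminates, since singletons are calm.

**Claim 2.** *In any sequence of refinements of $\{A\}$, the calming steps increase the entropy of the partition by at most $n/6$ in total.*

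Consider a step with $|V^\pm|=p|V|$, where $p\ge q$. It increases the entropy by at most
$$\mathbb P(V)\big(2p\log(1/p)+2p\big)\le4wp\,\mathbb P(V).$$
At least one of $s(V^\pm,\eta)$ is smaller than $s(V,\eta)$. So the expected value of $s(\cdot,\eta)$ on the atom containing $u$ decreases by at least $p\,\mathbb P(V)$. This expected value is nonnegative, never increases under refinement, and starts at $s(A,\eta)\le n/(24w)$. The claim follows.

We now construct a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{2^J}$ with calm atoms. Put
$$\rho=\frac{\delta}{3\cdot2^R(R+2)Q},\qquad B=Q(R+1)\log(D/\rho+1)+\log(4Qn^2+3).$$
Both $\rho/\delta$ and $B$ are moderate. Let $2^J$ be the largest power of 2 not exceeding $n/(6B)$. The partition $\mathcal F_0$ is obtained by calming $\{A\}$. We write $z_r=\mathbb E(u\mid\mathcal F_r)$. The passage from $\mathcal F_r$ to $\mathcal F_{r+1}$ is called *round $r$*. It uses some families of functionals, which we define first.

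*Labels and windows.* A *label* is a set $S\subset\{0,\dots,J-1\}$ with $|S|\le R$. There are at most $Q$ labels. Let $T_S$ be the set of $r\in\{0,\dots,2^J-1\}$ whose binary digits in the positions belonging to $S$ all equal 1. Put $j(S)=\min S$ and $j(\varnothing)=J$. The set $T_S$ is a union of dyadic intervals of length $2^{j(S)}$, which we call *$S$-windows*.

To each $S$-window $W$, with first element $a$, we attach an $\mathcal F_a$-measurable finite family $\mathcal H(S,W)\subset B_*$ containing 0. For $S=\varnothing$, it consists of 0 and the linear parts of the cuts in the tree of Claim 1.

*Patterns.* Suppose that $\mathcal H(S,W)$ has been defined, and let $h$ belong to it. Put $t_0=a$, and let $t_{i+1}$ be the first $t>t_i$ in $W$ with $|\langle h,z_t-z_{t_i}\rangle|>6\eta$. The times $t_1,t_2,\dots$ are the *jumps* of $h$. The *pattern of $h$ up to $r\in W$* is the list of pairs
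$$\big(t_i,\lfloor\langle h,z_{t_i}-z_a\rangle/\eta\rfloor\big),\qquad i\ge1,\ t_i\le r .$$
If $h$ and $h'$ have the same pattern up to $r$, then
$$\tfrac12|\langle h-h',z_t-z_a\rangle|\le7\eta\qquad(a\le t\le r). \tag{3.3}$$
Choose, $\mathcal F_r$-measurably, a representative in $\mathcal H(S,W)$ of each pattern that occurs, with 0 representing the empty pattern. Let $\pi_rh$ be the representative of the pattern of $h$ up to $r$. In particular, $\pi_ah=0$.

If $|S|<R$, $j<j(S)$, and $W'\subset W$ is an $(S\cup\{j\})$-window with first element $a'$, we define
$$\mathcal H(S\cup\{j\},W')=\big\{\tfrac12(\pi_{a'}h-\pi_{a'-2^j}h):h\in\mathcal H(S,W)\big\}. \tag{3.4}$$
For $r\in W$ we also put $\mathcal K(S,r)=\{\frac12(h-\pi_rh):h\in\mathcal H(S,W)\}$.

*Corrections.* Let $S=\{j_1>\dots>j_i\}$ and $r\in T_S$. Let $W_0\supset\dots\supset W_i$ be the windows containing $r$ for the labels $\varnothing,\{j_1\},\{j_1,j_2\},\dots,S$. Denote their first elements by $a_0,\dots,a_i$.

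Restrict the members of $\mathcal K(S,r)$ to the span of the vectors $z_{a_l}-z_r$, $0\le l\le i$. Among these restrictions choose a basis of their span of maximal volume. It comes from at most $R+1$ members $g_l\in\mathcal K(S,r)$, which we call *correctors*. By Cramer's rule, for each $g\in\mathcal K(S,r)$ there are $|c_l|\le1$ such that
$$\tilde g=\frac1{R+2}\Big(g-\sum_lc_lg_l\Big)$$
vanishes on all the vectors $z_{a_l}-z_r$. Let $\mathcal X(S,r)\subset B_*$ be the set of these functionals $\tilde g$.

*Round $r$.* In each atom of $\mathcal F_r$ we do the following.

1. Divide the atom into at most $(D/\rho+1)^{Q(R+1)}$ *cells*, on each of which every corrector, for every $S$ with $r\in T_S$, varies by at most $\rho$.
2. In each cell, as long as some $\xi\in\mathcal X(S,r)$, for some such $S$, $(1/(4Qn),\rho)$-splits the remaining set, remove a corresponding pair $V^+,V^-$ and give it the label $S$. Attach the cut $b-\xi$ to $V^+$ and the cut $\xi-b$ to $V^-$. What is left at the end is the *remainder* of the cell.
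3. Calm the resulting partition.

Each removal reduces the remaining set by a proportion of at least $1/(2Qn)$. So a cell yields at most $2Qn^2+1$ pairs, and steps 1 and 2 divide an atom into at most $e^B$ pieces.

**Claim 3.** *If $\xi\in\mathcal X(S,r)$, $t\in T_S$ and $t\le r$, then $|\langle\xi,z_t-z_r\rangle|\le7\eta$.*

Let $l$ be the largest index with $t\in W_l$. Since $\xi$ vanishes on $z_{a_l}-z_r$, it suffices to bound $|\langle\xi,z_t-z_{a_l}\rangle|$.

If $l=i$, the bound holds on $\mathcal K(S,r)$ by (3.3), and $\xi$ lies in the absolutely convex hull of that set.

If $l<i$, then $t<a_{l+1}$, and digit $j_{l+1}$ of $t$ equals 1. Hence $t<a_{l+1}-2^{j_{l+1}}$. By (3.3) and (3.4), the bound holds on the family attached to $W_{l+1}$. The absolutely convex hull of this family contains the families attached to $W_{l+2},\dots,W_i$, and hence contains $\xi$. This proves the claim.

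**Claim 4.** *Outside an event of negligible probability, no member of a family $\mathcal H(S,W)$ with $|S|=R$ has a jump.*

Apply (3.1) at the stopping times $t_i$ and $t_{i+1}$. It shows that, given $\mathcal F_{t_i}$, a further jump has probability at most $4q\le e^{-w/2}$.

Put $I_i=w^{(R+1-i)/2}$ and $k_i=\lceil4I_i/w\rceil$. Let $|S|=i$, and condition on $\mathcal F_a$. The probability that $\mathcal H(S,W)$ has at most $e^{I_i}$ members, one of which has at least $k_i$ jumps, is at most
$$e^{I_i-k_iw/2}\le e^{-w/4}.$$
There are at most $QM$ pairs $(S,W)$, so we may discard all these events.

We now check by induction that $|\mathcal H(S,W)|\le e^{I_{|S|}}$. For $S=\varnothing$ this holds because $I_0\ge M\ge n$. Suppose that it holds for a label of size $i<R$. Each pattern then has fewer than $k_i$ entries, and each entry has at most $3M$ possible values. A member of (3.4) is determined by a pattern up to $a'$. So the logarithm of the size of that family is at most
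$$k_i\log(3M)\le(5I_i/w)\log(3M)\le I_{i+1}.$$
Since $k_R=1$, the claim follows.

Call round $r$ *successful* if $u$ belongs to a pair whose cuts satisfy $|\ell(z_r)|\le3\eta$.

**Claim 5.** *With probability at least $1/4$, all rounds are successful.*

We first examine the remainders. Let $r_j$ be $r$ rounded down to a multiple of $2^j$. For $h\in\mathcal H(S,W)$ and $r\in W$, telescoping gives
$$h=(h-\pi_rh)+\sum_{j<j(S)}(\pi_{r_j}h-\pi_{r_{j+1}}h).$$
The term with index $j$ vanishes unless digit $j$ of $r$ is 1. In that case, if $|S|<R$, it is twice a member of (3.4).

Consider an atom of $\mathcal F_r$ which meets the event of Claim 4. On this atom $\pi_rh=0$ whenever $|S|=R$, so that $h$ is then twice a member of $\mathcal K(S,r)$. Iterating, we can write each functional $h$ of the original tree as
$$h=\sum_{S:\,r\in T_S}2^{|S|+1}g_S=\sum_{S:\,r\in T_S}2^{|S|+1}(R+2)\tilde g_S+h',\qquad g_S\in\mathcal K(S,r).$$
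Here $h'$ is a combination of correctors, and varies by at most $2^{R+1}Q(R+1)\rho$ on each cell.

No $\tilde g_S$ $(1/(4Qn),\rho)$-splits a nonempty remainder $V$. By Lemma 1(i), the values of $h$ at all but fewer than $|V|/(2n)$ points of $V$ therefore lie in an interval of length less than $3\cdot2^{R+1}Q(R+2)\rho=2\delta$. By Lemma 1(ii), $V$ is a singleton.

By Claim 2, the entropy of $\mathcal F_{2^J}$ is at most $2^JB+n/6\le n/3$. Since $|A|=2^n$, the probability that the final atom is a singleton is at most $1/(3\log2)<1/2$.

Finally, suppose that the cuts of a pair satisfy $|\ell(z_r)|>3\eta$. Then $|\langle\xi,u-z_r\rangle|>3\eta$ on one half of the pair, so its conditional probability is at most $4q$ by (3.1). The probability of ever meeting such a pair is at most $2^Je^B\cdot4q$, which is negligible. This proves Claim 5.

Let $m$ be a power of 2 with $w\Lambda^2\le m<2w\Lambda^2$. Put
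$$T=2^J/m,\quad k=\lceil\log_2(16T)\rceil,\quad\beta=\frac1{8Q},\quad\kappa=\beta\rho,\quad\alpha=\frac{\kappa}{2^{15}k^2}.$$
Then $\alpha/\delta$ is moderate. By Claim 1, $T$ is an integer, $T\le M$, and
$$\beta T/4\ge NM^{-\gamma/2}\ge NM^{-\gamma}+1. \tag{3.5}$$

**Claim 6.** *There are a filtration $\mathcal G_0\subset\dots\subset\mathcal G_T$ with calm atoms and $\mathcal G_t$-measurable cuts $L_t$, $1\le t\le T$, with the following properties, where $Z_t=\mathbb E(u\mid\mathcal G_t)$.*

*(a) Either $L_t=0$ or $L_t(u)\le-\kappa$. The expected number of nonzero $L_t$ is at least $\beta T$.*

*(b) Condition on an atom of $\mathcal G_{t-1}$, and fix $y$ within $8\eta$ of one of $Z_0,\dots,Z_{t-1}$. Then $|L_t(y)|>\alpha$ has negligible probability.*

*(c) Take two independent uniform points of an atom of $\mathcal G_{t-1}$. Let $L_t$ correspond to the first. Let $y'$ be a function of the second which lies within $4\eta$ of its barycenter $Z_t'$. Then $|L_t(y')|>\alpha$ has negligible probability.*

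By Claim 5, there is a label $S$ for which the expected number of successful rounds with label $S$ is at least $2^J/(4Q)=2\beta\,2^J$. In such a round let $\ell_r$ be the cut attached to the set containing $u$. Otherwise let $\ell_r=0$.

Keep only the times in $T_S$, and renumber them consecutively. Restore the length $2^J$ by repeating the final partition with zero cuts. The cuts now have three properties:

- The law of $\ell_r$ given $\mathcal F_r$ is symmetric, since $|V^+|=|V^-|$.
- Each nonzero $\ell_r$ satisfies $\ell_r(u)\le-\rho$.
- By Claim 3, $|\ell_r(z_{r'})|\le10\eta$ for $r'\le r$.

Put $\mathcal G_t=\mathcal F_{tm}$. Let $L_t$ be the average of the cuts $\ell_r$, $(t-1)m\le r<tm$, if at least $\beta m$ of them are nonzero. Otherwise let $L_t=0$. This gives (a).

In (b), the variables $\ell_r(y)$ are martingale differences bounded by $20\eta$. Azuma's inequality gives the bound $2\exp(-m\alpha^2/(800\eta^2))$. It is negligible because $m\alpha^2/\eta^2\ge w(\alpha/\delta)^2$.

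For (c), first fix the first point. By (3.1) at times $t-1$ and $t$, outside probability $4qm$ the linear parts of all $m$ cuts are at most $6\eta$ in modulus on $Z_t'-Z_{t-1}$. In that case $|\ell_r(y')|\le20\eta$ for all of them. Now fix the second point instead. By symmetry, the variables $\ell_r(y')\mathbf 1_{\{|\ell_r(y')|\le20\eta\}}$ are martingale differences, and Azuma's inequality applies again. This proves Claim 6.

Fix a method making at most $NM^{-\gamma}$ queries. We regard its output as a further query, repeated indefinitely. Let $\vartheta=\alpha/(8T)$. Let $Y$ be the vector of Lemma 2, defined on a separate probability space whose probability is denoted by $\Pr$.

A *record of length $i$* at time $t$ consists of points $x_j$, numbers $v_j$, cuts $\varphi_j$ and vectors $P_j\in\mathbb R_+^{2T}$, for $1\le j\le i$, together with *generators* $e_1,\dots,e_{2i}\in X\times\mathbb R$. We require the following.

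(R1) We have $\varphi_j(x_j)=v_j$, and $\varphi_{j'}(x_j)\le v_j$ for $j'>j$. The point $x_1$ is the first query, and $x_{j+1}$ is query number $j+1$ of the method applied to $\Phi_j=\max_{l\le j}(\varphi_l-l\vartheta/2)$.

(R2) Each generator is either $(d,0)$ with $\|d\|\le1$, or $\alpha^{-1}(y,1)$ with $y$ within $8\eta$ of one of $Z_0,\dots,Z_t$. Each $P_j$ is supported on the first $2i$ coordinates, and $\sum_lP_j(l)e_l=(x_j,1)$.

(R3) $\Pr\big(v_j\ge P_j\cdot Y-j\vartheta\text{ for all }j\le i\big)\ge1-i/(4T)$.

The last coordinate in (R2) shows that $\|P_j\|_1\ge\alpha$. For $i\le T$, the event in (R3) meets the event in Lemma 2(ii). Therefore
$$v_j\ge\alpha/4-T\vartheta=\alpha/8. \tag{3.6}$$

We build $\mathcal G_t$-measurable records, starting with the empty one. Suppose that the record at time $t-1$ has length $i$, and let $x$ be the next query. If $L_t=0$, we do nothing. Otherwise we put
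$$V_t=\{y\in\operatorname{conv}A:\|y-Z_t\|\le4\eta,\ L_t(y)\le-\kappa\}.$$
This compact convex set contains $Z_t$. Define
$$U(x')=\min\Big\{\sum_{j\le i}\lambda_jv_j+\Big\|x'-\sum_{j\le i}\lambda_jx_j-\mu y\Big\|\Big\}, \tag{3.7}$$
where $y\in V_t$, $\lambda_j,\mu\ge0$ and $\sum_j\lambda_j+\mu=1$. The function $U$ is convex and 1-Lipschitz, $U(x_j)\le v_j$, and $U\le0$ on $V_t$.

Let $v=U(x)$, and let $\varphi$ be a cut supporting $U$ at $x$. Appending $x,v,\varphi$ preserves (R1). If two new generators and a vector $P_{i+1}$ can be chosen so that (R2) and (R3) also hold, we extend the record. Otherwise we *reject* the step and leave the record unchanged.

**Claim 7.** *On each atom of $\mathcal G_{t-1}$, the conditional probability of rejection is at most $\beta/2$.*

For each outcome with $L_t\ne0$, fix a $\mathcal G_t$-measurable minimizer in (3.7) at $x$. Put
$$d=x-\sum_j\lambda_jx_j-\mu y,\qquad P=\sum_j\lambda_jP_j .$$
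Then
$$\sum_lP(l)e_l=(x,1)-\mu(y,1)-(d,0). \tag{3.8}$$
On the event in (R3), for all these outcomes simultaneously,
$$v\ge P\cdot Y+\|d\|-i\vartheta. \tag{3.9}$$

Try the new generators $(d/\|d\|,0)$ and $\alpha^{-1}(y,1)$, with coefficients $\|d\|$ and $\mu\alpha$ (we put $0/0=0$). By Lemma 2(i), they add at most $(\|d\|+\mu\alpha)/2$ to $P\cdot Y$. So rejection is only possible if
$$\|d\|<\mu\alpha\qquad\text{and}\qquad\mu>1/(4T).$$

Suppose that the claim is false. Then there are $\mu_0>0$ and a set $\mathcal C$ of rejected outcomes, of conditional probability at least $\beta/(2k)$, on which $\mu_0<\mu\le2\mu_0$. Denote averages over $\mathcal C$ by bars, and put $y^*=\overline{\mu y}/\bar\mu$. Applying (3.2) with $\omega=\mu\mathbf 1_{\mathcal C}$, and using $\|y-Z_t\|\le4\eta$, we obtain
$$\|y^*-Z_{t-1}\|\le8\eta .$$

Averaging (3.8) now gives another choice satisfying (R2). It consists of the vector $\bar P$, extended by the coefficients $\|\bar d\|$ and $\bar\mu\alpha$ of the generators $(\bar d/\|\bar d\|,0)$ and $\alpha^{-1}(y^*,1)$. These two coefficients add at most $2\mu_0\alpha$ to $\bar P\cdot Y$. By (3.9), the outcome in $\mathcal C$ with the largest $v$ satisfies (R3) with this choice, provided that
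$$\Pr\Big(\max_{\mathcal C}\,(P-\bar P)\cdot Y<2\mu_0\alpha\Big)\le\frac1{4T}. \tag{3.10}$$
Thus (3.10) will contradict the rejection of that outcome.

To prove (3.10), draw $k+1$ independent outcomes from $\mathcal C$, marked by superscripts $0,\dots,k$. Put $\Delta_j=P^j-P^0$. Call the sample *generic* if, for each $j\ge1$, we have $|L_t^j(y)|\le\alpha$ at the points $y$ occurring in the old generators and at all $y^{j'}$ with $j'\ne j$. By Claim 6(b) and (c), a sample is generic except with negligible probability.

Fix a generic sample and $c\in\mathbb R^k$, and choose $j$ with $|c_j|=\|c\|_\infty$. Let $\hat L$ be the linear functional on $X\times\mathbb R$ defined by $\hat L(\cdot,1)=L_t^j$. Then $|\hat L(e_l)|\le1$ for all the old generators. By (3.8),
$$\sum_l\Delta_{j'}(l)\hat L(e_l)=-\mu^{j'}L_t^j(y^{j'})-\hat L(d^{j'},0)+\mu^0L_t^j(y^0)+\hat L(d^0,0).$$
For $j'=j$, the first term on the right is at least $\mu_0\kappa$. All the other terms, for all $j'$, are at most $2\mu_0\alpha$ in modulus. Consequently,
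$$\Big\|\sum_{j'}c_{j'}\Delta_{j'}\Big\|_1\ge\mu_0(\kappa-8k\alpha)\|c\|_\infty\ge\tfrac12\mu_0\kappa\|c\|_\infty .$$
By Lemma 2(iii) and the definition of $\alpha$, the event
$$\max_j|\Delta_j\cdot Y|\le16\mu_0\alpha \tag{3.11}$$
has joint probability at most $4^{-k}+\theta$, where $\theta$ is negligible.

On the other hand, fix $Y$ in the event in (3.10). The variable $(P-\bar P)\cdot Y$ has mean zero on $\mathcal C$, so its mean modulus is at most $4\mu_0\alpha$. Its modulus is thus at most $8\mu_0\alpha$ with probability at least $1/2$. Hence (3.11) holds with probability at least $2^{-k-1}$ over the sample.

The left-hand side of (3.10) is therefore at most
$$2^{k+1}(4^{-k}+\theta)\le\frac1{8T}+64T\theta\le\frac1{4T}.$$
This proves Claim 7.

**Claim 8.** *The method has error at least $\alpha/16$ on some maximum of finitely many cuts.*

By Claims 6(a) and 7, the expected length of the final record is at least $\beta T/2$.

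A cut $\varphi$ appended at time $t$ satisfies $\mathbb P(\varphi(u)>0\mid\mathcal G_t)<\sqrt q$. Otherwise, by (3.2) and Claim 6(a), the barycenter of this event would be a point of $V_t$ at which $\varphi>0$.

Hence there is $u\in A$ whose final record has length
$$i\ge\beta T/2-T^2\sqrt q\ge\beta T/4$$
and satisfies $\varphi_j(u)\le0$ for all $j$. In particular, $\inf_K\Phi_i\le0$.

By (R1), for $j\le j'\le i$ the functions $\Phi_{j'}$ and $\Phi_j$ coincide near $x_j$. This is the usual role of the offsets $l\vartheta/2$; compare [8, 4]. By induction, $x_1,\dots,x_i$ are the queries of the method applied to $\Phi_i$. By (3.5), they include its output. By (3.6),
$$\Phi_i(x_j)\ge\alpha/8-T\vartheta/2=\alpha/16\qquad(j\le i),$$
as claimed.

Since $\alpha/\delta$ is moderate and $\delta\ge\varepsilon$, Theorem 1 follows. $\square$

## 4. Convex Feasibility Problems

In the rest of the paper $X$ is a reflexive Banach space, $K$ is closed, bounded and convex, and $0<\varepsilon\le D/4$. Put
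$$s_p(K,\varepsilon)=\sup_{\delta\ge\varepsilon}(\delta/\varepsilon)^p\,s(K,\delta),\qquad p=1,2 .$$

In the feasibility problem the unknown is a nonempty, closed and convex set $F\subset K$. At a query $x\in K$ the oracle returns any cut $\ell$ with $\ell\le0$ on $F$. The query is *$\varepsilon$-feasible* if $\ell(x)\le\varepsilon$. Let $\operatorname{CFP}(K,\varepsilon)$ be the least number of queries among which some method can guarantee an $\varepsilon$-feasible one.

**Theorem 2.** *If $s_1=s_1(K,\varepsilon/4)$ is finite, then $\operatorname{CFP}(K,\varepsilon)\le Cs_1\log^2(s_1D/\varepsilon)$, where $C$ is an absolute constant.*

**Proof.** Call $V\subset K$ *$0$-hard* if it is nonempty. Call it *$(n+1)$-hard* if for each $x\in K$ there is a cut $\ell$ such that $\ell(x)>\varepsilon$ and $V\cap\{\ell\le0\}$ is $n$-hard. If $K$ is not $n$-hard, then $\operatorname{CFP}(K,\varepsilon)\le n$.

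For an $(n+1)$-hard set, finitely many such cuts suffice, since $K$ is weakly compact. By separation, some convex combination of them is at least $\varepsilon$ on $K$.

Suppose that $K$ is $n$-hard. Drawing successively from these convex combinations, we obtain random cuts $\ell_1,\dots,\ell_n$. We also obtain a point $u\in K$, depending only on them, with $\ell_t(u)\le0$ for all $t$. At each step draw a second, independent cut $\ell_t'$ from the same distribution, which does not affect later steps. Then $\mathbb E\ell_t'(u)\ge\varepsilon$ and $\ell_t'\le D$ on $K$. Hence
$$n\varepsilon/2\le\sum_{\delta\in\{\varepsilon/2,\varepsilon,2\varepsilon,\dots\},\ \delta\le D}\delta\ \mathbb E\,\#\{t:\ell_t'(u)\ge\delta\}. \tag{4.1}$$

Fix $\delta$ and put $d=s(K,\delta/2)$. If $d=0$, the corresponding term vanishes. Otherwise we use the construction of experts in [1]. Call $\ell$ *high* on a nonempty set $V$ if $s(V\cap\{\ell\ge\delta\},\delta/2)=s(V,\delta/2)$. In that case, intersecting $V$ with $\{\ell\le0\}$ lowers its dimension. For $I\subset\{1,\dots,n\}$ put
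$$V_t^I=\{x\in K:\ \ell_j(x)\le0\text{ for }j\le t,\ \ \ell_j'(x)\ge\delta\text{ for }j\in I,\ j\le t\}.$$
Let $a_I$ be the number of times $t$ at which $\ell_t$ or $\ell_t'$ is high on $V_{t-1}^I$.

By exchangeability, at each such time $\ell_t$ is high with conditional probability at least $1/2$. This can happen at most $d+1$ times. Since $\frac43\cdot\frac12(1+\frac12)=1$, the supermartingale inequality gives $\mathbb E(4/3)^{a_I}\le2^{d+1}$. Summing over $I$ and using Jensen's inequality, we get
$$\mathbb E\max_{|I|\le d}a_I\le Cd\log(2n).$$

Now define $I$ recursively, by including $t$ when $\ell_t'(u)\ge\delta$ and $\ell_t'$ is not high on $V_{t-1}^I$. Then $u\in V_t^I$ throughout, and $|I|\le d$. So $\#\{t:\ell_t'(u)\ge\delta\}\le d+a_I$. By (4.1), $n\le Cs_1\log(2n)\log(D/\varepsilon)$, which implies the result. $\square$

## 5. The Hybrid Bregman Projection Method

Let $f$ be admissible, and let $\ell_n$ be the cut returned at $x_n$. We consider the algorithm
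$$\begin{cases}
x_0=\operatorname{argmin}_Kf,\\
C_n=\{z\in K:\ell_n(z)\le0\},\\
Q_n=\{z\in K:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0).
\end{cases}\tag{5.1}$$
When $C_n=\{z\in K:D_f(z,Tx_n)\le D_f(z,x_n)\}$ for a Bregman strongly nonexpansive operator $T$, this is Algorithm (7.2) of [11] for one operator.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $X$ be superreflexive, and let $s_2=s_2(K,c\varepsilon)$ be finite. Then there is an admissible $f$, depending on $K$ and $\varepsilon$, for which at most $Cs_2\log^3(s_2D/\varepsilon)$ iterates of (5.1) fail to be $\varepsilon$-feasible.*

**Proof.** Apply Proposition 1 with $\tau=c\varepsilon$ and $c$ small. We obtain an integer $n\le Cs_2\log^3(s_2D/\varepsilon)$ for which its right-hand side is at most $n\varepsilon/8$.

Following Pisier's martingale method [9], let $K'$ be the sum of $K$ and the closed ball of radius $\varepsilon/8$. Consider finite dyadic martingales in $K'$, with increments $\sigma_td_t$, where $d_t$ is predictable. Call a step *large* if $\|d_t\|\ge\varepsilon/2$. Let $v(x)$ be the supremum of the expected number of large steps, over such martingales starting at $x$.

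Generate the signs of the large steps and of the other steps from two independent sequences. Test the terminal value against functionals norming the first $n$ large $d_t$. Conditioning on the second sequence and applying Proposition 1, we see that the expected sum of these norms is at most $n\varepsilon/8+n\varepsilon/8$. So $n$ large steps occur with probability at most $1/2$. Restarting after every $n$ large steps gives $0\le v\le2n$.

Joining two martingales shows that
$$v\big(\tfrac{x+y}2\big)\ge\tfrac12\big(v(x)+v(y)\big)+\mathbf 1_{\{\|x-y\|\ge\varepsilon\}} .$$
Thus $-v$ is convex and Lipschitz on $K$. Extend it from $K$ to a Lipschitz convex function $g$ on $X$. Let $|\cdot|$ be an equivalent norm which is uniformly convex and uniformly smooth, and put
$$f(x)=\inf_y\{g(y)+\lambda|x-y|^2\}+\lambda^{-1}|x|^2 .$$
This function is supercoercive, and it is uniformly smooth and uniformly convex on bounded sets. So it is admissible. For large $\lambda$ we have $|f+v|\le1/8$ on $K$. Therefore, for $x,y\in K$ with $\|x-y\|\ge\varepsilon$,
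$$D_f(y,x)\ge f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\ge1 .$$

As in [11, (3.2) and (3.3)], it follows from (2.1) that $F\subset C_j\cap Q_j$ and that, for $u\in F$,
$$\sum_jD_f(x_{j+1},x_j)\le D_f(u,x_0)\le f(u)-f(x_0)\le2n+1 .$$
If $\ell_j(x_j)>\varepsilon$, then $\|x_{j+1}-x_j\|>\varepsilon$, so the $j$-th term is at least 1. $\square$

## 6. Equilibrium Problems and Variational Inequalities

Let $g:K\times K\to\mathbb R$ satisfy the conditions of Blum and Oettli [2], that is, (C1)–(C4) of [11]. Assume that each $g(x,\cdot)$ is 1-Lipschitz. At $x\in K$ the oracle returns some $\xi\in B_*$ with $g(x,z)\ge\langle\xi,z-x\rangle$ for all $z\in K$. The error of $\hat x\in K$ is $\sup_{z\in K}g(z,\hat x)$. We denote the resulting complexity by $\operatorname{EP}(K,\varepsilon)$.

For a monotone operator $A:K\to B_*$, the oracle returns $Ax$, and the error of $\hat x\in K$ is $\sup_{z\in K}\langle Az,\hat x-z\rangle$. We denote this complexity by $\operatorname{VI}(K,\varepsilon)$.

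**Corollary 1.** *The lower bound of Theorem 1 transfers to these problems through the inequalities*
$$\operatorname{Min}(K,\varepsilon)\le\operatorname{EP}(K,\varepsilon)\le\operatorname{CFP}(K,\varepsilon/2),$$
$$\operatorname{Min}\big(K,\varepsilon\log(eD/\varepsilon)\big)\le\operatorname{VI}(K,\varepsilon)\le\operatorname{CFP}(K,\varepsilon/2).$$

**Proof.** For the first lower bound, take $g(x,z)=\Phi(z)-\Phi(x)$. For the second, select $Ax$ from $\partial\Phi(x)$ by a fixed rule. If $\hat x$ has error at most $\varepsilon$, then for each $z\in K$,
$$\Phi(\hat x)-\Phi(z)=\int_0^1\langle A(\hat x+\tau(z-\hat x)),\hat x-z\rangle\,d\tau\le\int_0^1\min\{D,\varepsilon/\tau\}\,d\tau=\varepsilon\log(eD/\varepsilon).$$

For the upper bounds we use accuracy certificates [7]. Let $\xi_j$ be the answer at $x_j$, and give an optimal feasibility method the cuts $\langle\xi_j,\cdot-x_j\rangle+\varepsilon$. No query is $\varepsilon/2$-feasible. So after at most $\operatorname{CFP}(K,\varepsilon/2)$ queries, no point of $K$ makes all these cuts nonpositive. By separation, there are convex weights $\lambda_j$ such that
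$$\sum_j\lambda_j\langle\xi_j,x_j-z\rangle\le\varepsilon\qquad(z\in K).$$
By monotonicity, both $g(z,x_j)$ and $\langle Az,x_j-z\rangle$ are at most $\langle\xi_j,x_j-z\rangle$. Hence $\hat x=\sum_j\lambda_jx_j$ has error at most $\varepsilon$. $\square$

The *exponent* of a function $\Psi$ of $\varepsilon$ is $\limsup_{\varepsilon\to0}\log\Psi(\varepsilon)/\log(1/\varepsilon)$. Let $a(K)\in[0,\infty]$ be the exponent of $s(K,\cdot)$.

**Corollary 2.** *Let $K$ be a closed, bounded and convex subset of a reflexive Banach space, with more than one point.*

*(i) The exponents of $\operatorname{Min}$, $\operatorname{EP}$, $\operatorname{VI}$ and $\operatorname{CFP}$ lie between $a(K)$ and $\max\{a(K),1\}$.*

*(ii) If $K$ is not compact, then all four equal $a(K)$.*

*(iii) If the space is superreflexive and $a(K)\ge2$, then Algorithm (5.1), with the functions of Theorem 3, attains this exponent.*

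**Proof.** Let $0<b<a(K)$. Apply Theorem 1 with $N=\lceil\varepsilon^{-b}\rceil$, along a suitable sequence $\varepsilon\to0$. It shows that the exponent of $\operatorname{Min}$ is at least $b-\gamma(b+1)$ for every $\gamma$. So this exponent is at least $a(K)$. The exponent of $s_p(K,\cdot)$ is at most $\max\{a(K),p\}$. Assertions (i) and (iii) now follow from Theorems 2 and 3 and Corollary 1.

If $K$ is not compact, it contains points $x,x_1,x_2,\dots$ such that $\{x_j-x\}$ is weakly null and bounded away from zero. Passing to a basic subsequence, we obtain bounded biorthogonal functionals. The points $x+\frac1n\sum_{j\in I}(x_j-x)$, for $I\subset\{1,\dots,n\}$, then show that $s(K,c/n)\ge n$ for some $c>0$. Hence $a(K)\ge1$, which gives (ii). $\square$

**Remark 1.** Theorem 1 is uniform in the space, so it also applies to finite-dimensional problems of growing dimension. There, the gap between $s$ and the quantities $s_1,s_2$ in our upper bounds is at most $(D/\varepsilon)^2$, whatever the dimension.

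For example, let $K$ be the set of nondecreasing vectors in $[0,1]^d\subset\ell_\infty^d$. By convexity and Doob's maximal inequality, $\mathbb E\sup_K\sum_{t\le n}\sigma_t\xi_t\le2\sqrt n$ for fixed $\xi_t\in B_*$. So the ordinary dimension at scale $\varepsilon$ is at most $4/\varepsilon^2$, for every $d$. However, bisection gives $s(K,1/2)\ge\lfloor\log_2d\rfloor$. For large $d$, accuracy $(C\log\log d)^{-C}$ therefore requires $(\log d)^{1-\gamma}/C$ queries. This exceeds every fixed power of the ordinary dimension at that accuracy.

**Remark 2.** Theorem 1 concerns deterministic methods only. We do not know whether the factor $M^\gamma$ can be replaced by a power of $\log M$. Nor do we know whether the four exponents agree for compact sets with $a(K)<1$.
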